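# THE CONVEX DIMENSION OF PARETO CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking learned from pairwise comparisons is Pareto optimal (PO) if it respects every pair on which the comparisons are unanimous. Convex margin losses fit one score per alternative and can violate PO. We ask how many parameters must be fitted instead, allowing arbitrary convex losses and an arbitrary rule for turning the fit into a ranking. If $m$ pairs are compared, the answer is exactly $m$, as many as are needed to estimate every pairwise preference. We then determine how much structure in the data helps when all pairs of $n$ alternatives are compared. Under the known approximate monotonicity test, the answer is $n-1$ up to the tolerance $2$, and of order $n^2$ at every larger tolerance. For data within relative error $\varepsilon$ of a population of rankings, the transition is gradual: the answer has order $n+\varepsilon n^2$, up to a factor $\log^2(2/\varepsilon)$. The upper bound comes from a new convex surrogate that locates the few comparisons on which a ranking could go wrong and measures only those.

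## 1 INTRODUCTION

Reward modeling and learning to rank usually follow the same recipe. A loss is fixed for each possible outcome "$a$ is preferred to $b$", its average over the data is minimized, and a ranking is read off from the fit. A minimal requirement on the result is Pareto optimality (PO): when no comparison prefers $b$ to $a$ and some comparison prefers $a$ to $b$, the ranking should put $a$ first.

The recipe can fail this requirement. Ge et al. (2024) and Hollender & Kraiczy (2026) show this for restricted reward classes. Anonymous (2027) shows it even when each alternative has a free score, and introduces *Pareto calibration* as the condition under which near-minimizers are PO. That work guarantees calibration when the data are approximately monotone. For general data it modifies the objective, using caps or weights that depend on which pairs are unanimous.

There is another possible repair. We could keep a fixed convex loss and fit more than one number per alternative. One parameter for every compared pair is enough, since it lets us estimate each preference separately. But PO asks for far less than these estimates, and it asks for nothing when all pairs are contested. It is therefore natural to ask for the smallest dimension of a Pareto calibrated convex surrogate.

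We first show that no parameter can be saved. On every comparison graph, the smallest dimension equals the number of edges (Theorem 3.1). We then show that the approximate monotonicity test of Anonymous (2027) sits at a sharp threshold. At its largest tolerance, $n-1$ parameters suffice, and any fixed increase in the tolerance forces $\Omega(n^2)$ parameters (Theorem 4.1).

Comparisons that come from voters with transitive preferences behave differently. If the pairwise vote shares are observed with relative error $\varepsilon$, then roughly an $\varepsilon$ fraction of the $\binom n2$ parameters is necessary and sufficient (Theorem 5.1). The difficulty in the upper bound is that the unanimous pairs can form any partial order, and the surrogate must respect this order without learning all of it. We show that coarse statistics leave open only a set of pairs that is nearly acyclic, and that one convex loss can both compute these statistics and resolve the exceptions.

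## 2 PRELIMINARY

Let $\mathcal X$ be a set of $n\ge2$ alternatives. A *comparison measure* $\rho$ gives each ordered pair, or arc, $(a,b)$ with $a\ne b$ a mass $\rho_{ab}\ge0$. We write $\Delta_{ab}:=\rho_{ab}-\rho_{ba}$ and $\Delta_{aa}:=0$. The arc $(a,b)$ is *unanimous* if $\rho_{ab}>0=\rho_{ba}$, and $E_U(\rho)$ is the set of unanimous arcs. A score $h:\mathcal X\to\mathbb R$ is PO if $h(a)>h(b)$ for all $(a,b)\in E_U(\rho)$. Such a score exists exactly when $E_U(\rho)$ is acyclic, and then $\rho$ is called *Pareto realizable*.

A pair is *compared* if $\rho_{ab}+\rho_{ba}>0$. For a graph $G$ on $\mathcal X$, let $\mathcal R(G)$ be the set of Pareto realizable measures whose compared pairs are exactly the edges of $G$. For the complete graph we write $\mathcal R_n$.

**Definition 2.1** (Convex surrogate). *A convex surrogate of dimension $k$ consists of a nonempty convex set $\Theta\subseteq\mathbb R^k$, convex losses $\ell_{ab}:\Theta\to[0,\infty)$, and an arbitrary decoder $\theta\mapsto h_\theta\in\mathbb R^{\mathcal X}$. Its risk is $L_\rho(\theta):=\sum_{a\ne b}\rho_{ab}\,\ell_{ab}(\theta)$.*

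**Definition 2.2** (Pareto dimension). *A surrogate is Pareto calibrated at $\rho$ if, for every $(a,b)\in E_U(\rho)$,*
$$\inf\{L_\rho(\theta):h_\theta(a)\le h_\theta(b)\}>\inf_{\Theta}L_\rho .$$
*For a class $\mathcal C$ of measures, $\operatorname{pdim}(\mathcal C)$ is the least dimension of a convex surrogate that is Pareto calibrated at every $\rho\in\mathcal C$.*

This is the calibration condition of Anonymous (2027, Appendix F), with a decoder added. It says that every minimizing sequence eventually decodes to PO scores. The surrogate may depend on the class $\mathcal C$, but not on $\rho$.

**Example 2.1** (Margin losses). Take $\Theta=\{\theta\in\mathbb R^{\mathcal X}:\sum_a\theta_a=0\}$, $\ell_{ab}(\theta)=\phi(\theta_a-\theta_b)$ with $\phi\ge0$ convex, and $h_\theta=\theta$. This surrogate has dimension $n-1$. The logistic choice of $\phi$ gives Bradley–Terry reward learning.

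**Example 2.2** (Profiles). A *profile* is a measure of the form $p_{ab}=\Pr[a\text{ is above }b]$ for a random strict ranking. Its unanimous arcs form a strict partial order. Moreover, $p_{ab}=1$ implies $p_{ac}\ge p_{bc}$ for every other alternative $c$.

### 2.1 Measures That Share a Minimizer

Optimality in $k$ dimensions imposes only $k$ linear conditions on the data. Many measures therefore share a minimizing sequence, and they all receive the same ranking. The next lemma is a version of an argument of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021), phrased so that no minimizer needs to exist.

**Lemma 2.1.** *Fix a convex surrogate of dimension $k$ and a measure $\rho^0$. There are a strict total order $\sigma$ and a linear subspace $F\subseteq\mathbb R^{\operatorname{supp}\rho^0}$, containing $\rho^0$ and of codimension at most $k$, with the following property. If the surrogate is Pareto calibrated at a nonnegative $\rho\in F$, then $a\succ_\sigma b$ for every $(a,b)\in E_U(\rho)$.*

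All proofs are given in the appendices.

## 3 HOW MANY PARAMETERS DOES PO NEED?

We begin without any assumption on the data beyond realizability.

**Theorem 3.1.** *For every graph $G$ with $m\ge1$ edges, $\operatorname{pdim}(\mathcal R(G))=m$. In particular, $\operatorname{pdim}(\mathcal R_n)=\binom n2$.*

Thus, on a connected graph that is not a tree, no convex margin loss guarantees PO, however its scores are post-processed. This includes the logistic, exponential and hinge losses, which fall outside the coercivity assumption of Anonymous (2027, Theorem 3.1).

For the lower bound we apply Lemma 2.1 to the uniform measure, where PO imposes no constraint, and move within $F$ until some mass vanishes. Several masses can vanish together. This may erase a pair altogether or create a unanimous cycle, and neither outcome is a counterexample. A count of facets shows that these escapes cannot always occur.

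**Lemma 3.1.** *Index $\mathbb R^{2m}$ by the arcs of $G$. Let $F$ be a subspace of codimension less than $m$ that contains the all-ones vector, and let $\sigma$ be a strict total order. Then $F$ contains a measure $\rho\in\mathcal R(G)$ such that $E_U(\rho)$ is nonempty and $\sigma$ reverses all of it.*

**Remark 3.1.** The lemma also applies to nonconvex models. Suppose the losses are differentiable on $\mathbb R^k$ with $k<m$, and $\theta$ is a stationary point for the uniform measure on the arcs of $G$. Take $F=\{\rho:\sum_e\rho_e\nabla\ell_e(\theta)=0\}$ and let $\sigma$ refine $h_\theta$. Then $\theta$ is also stationary for some $\rho\in\mathcal R(G)$ at which $h_\theta$ violates PO.

## 4 APPROXIMATE MONOTONICITY

Anonymous (2027) measures the failure of monotonicity at an arc by
$$\mathcal E_\rho(a,b):=\sum_{x\ne a,b}\big[(\rho_{bx}-\rho_{ax})_++(\rho_{xa}-\rho_{xb})_+\big].$$
Their Lemma 5.2 gives calibration at a unanimous arc $e$ when $\mathcal E_\rho(e)<2\kappa\rho_e$, where $\kappa\le1$ depends on the margin loss. The test therefore tolerates a ratio of at most $2$. To see whether a richer surrogate can tolerate more, define
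$$\mathcal M_\lambda:=\{\rho\in\mathcal R_n:\ \mathcal E_\rho(e)<\lambda\rho_e\text{ for all }e\in E_U(\rho)\}.$$

**Theorem 4.1.** *If $0<\lambda\le2$, then $\operatorname{pdim}(\mathcal M_\lambda)=n-1$. For every $\lambda>2$ there is a constant $C_\lambda$ such that*
$$\frac{n^2}{16}-C_\lambda\, n\log n\ \le\ \operatorname{pdim}(\mathcal M_\lambda)\ \le\ \binom n2 .$$

Below the threshold, the net score $\sum_x\Delta_{ax}$ decreases along every unanimous arc. Above it, the net score can increase slightly, and a chain of $O(\log n)$ unanimous arcs amplifies this increase. Two such chains force the ranking to reverse a quadratic number of almost unanimous pairs. The surrogate must then check each of those pairs.

## 5 COMPARISONS GENERATED BY VOTERS

We now assume that the data are close to a profile. For $0\le\varepsilon<1$, let $\mathcal V_\varepsilon$ be the set of measures $\rho$ for which some profile $p$ satisfies
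$$(1-\varepsilon)p_{ab}\le\rho_{ab}\le(1+\varepsilon)p_{ab}\qquad\text{for all }a\ne b.$$
This allows both uneven sampling of pairs and relative errors in the vote shares. Since $E_U(\rho)=E_U(p)$, we have $\mathcal V_\varepsilon\subseteq\mathcal R_n$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\varepsilon<1$,*
$$\max\Big\{n-1,\ \frac{\varepsilon}{1+\varepsilon}\binom n2\Big\}\ \le\ \operatorname{pdim}(\mathcal V_\varepsilon)\ \le\ C\Big(n+\varepsilon n^2\log^2\frac2\varepsilon\Big).$$
*Moreover, $\operatorname{pdim}(\mathcal V_\varepsilon)=n-1$ for $0\le\varepsilon<1/(n-1)$.*

For $n\ge3$, the dimension of a margin loss is thus sufficient when $\varepsilon<1/(n-1)$ and insufficient when $\varepsilon>2/(n-2)$. The saving also depends on which pairs are compared.

**Proposition 5.1.** *Let $G$ be triangle-free with $m$ edges. The class of profiles restricted to the arcs of $G$ has Pareto dimension at least $m/4$.*

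For example, suppose that exact vote shares are observed, but only between two halves of $\mathcal X$. Discarding the other pairs raises the dimension from $n-1$ to order $n^2$.

### 5.1 A Two-Stage Surrogate

We now describe the upper bound of Theorem 5.1. The first stage records how each alternative performs against small blocks of opponents. Fix an integer block size $2\le g\le n$, and put $K:=\lceil n/g\rceil$ and $J:=\lceil\log_2(8g)\rceil$.

**Lemma 5.1.** *There are $J$ partitions of $\mathcal X$, each into at most $2K$ blocks of size at most $g$, with the following property. For every family $\mathcal A$ of at most $JK/3000$ blocks, fewer than $K$ alternatives have at least $J/4$ of their $J$ blocks in $\mathcal A$.*

Blocks from different partitions are treated as distinct. The first statistic is the array
$$S(\rho)_{aB}:=\sum_{c\in B}\Delta_{ac},$$
which has at most $2nJK$ entries. For any real array $S$ of this shape and a tolerance $\delta>0$, let $D(S)$ be the set of arcs $(a,b)$ such that
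$$S_{aB}-S_{bB}\ \ge\ |B\cap\{a,b\}|-\delta\qquad\text{for every block }B. \tag{1}$$
With $\delta$ of order $\varepsilon g$, every unanimous arc satisfies these inequalities strictly. So $D(S)$ contains the arcs that the first stage cannot rule out.

The set $D(S)$ can be large and can contain cycles. The key step is that it cannot contain many arc-disjoint cycles. A *circulation* is a nonnegative weighting $f$ of arcs with equal inflow and outflow at each vertex, and $|f|$ denotes its total weight.

**Lemma 5.2.** *There is an absolute constant $c_0>0$ such that, if $\delta\log g\le c_0$, then for every $S$, every circulation $f\le1$ on $D(S)$ has $|f|\le12nK$.*

Assume $\delta\log g\le c_0$ from now on, and let $N:=24nK$. By duality, minimizing the hinge loss on $D(S)$ gives a score that orders all but a few arcs of $D(S)$ correctly. The exceptions can be marked smoothly.

**Lemma 5.3.** *There are smooth functions $s_a(S)$ and $w_{ab}(S)\ge0$ such that, for every $S$, (i) at most $N$ of the weights $w_{ab}(S)$ are nonzero, and (ii) $w_{ab}(S)>0$ whenever all inequalities in (1) are strict and $s_a(S)\le s_b(S)$.*

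The second stage measures the opposition to the marked arcs. Choose distinct real numbers $\zeta_{ab}$ and define
$$R(S,\rho):=\sum_{a\ne b}w_{ab}(S)\,\rho_{ba}\,\big(1,\zeta_{ab},\dots,\zeta_{ab}^{N-1}\big),\qquad T(\rho):=\big(S(\rho),\,R(S(\rho),\rho)\big).$$
To fix the scale, let $\mathcal W$ be the set of measures in $\mathcal V_{3\varepsilon}$ of total mass $\binom n2$.

**Lemma 5.4.** *Let $0<\varepsilon<1/3$ and $\delta=12\varepsilon g$. For every value $t$, the union of the sets $E_U(\rho)$ over all $\rho\in\mathcal W$ with $T(\rho)=t$ is acyclic.*

Hence $T(\rho)$ determines a PO ranking. The second stage depends on the result of the first, but the two can be combined in one convex loss.

**Lemma 5.5.** *Under the assumptions of Lemma 5.4, $\operatorname{pdim}(\mathcal W)\le2nJK+N$.*

Taking $g$ of order $1/(\varepsilon\log(2/\varepsilon))$ gives the theorem.

## 6 RELATED WORK

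**Calibration and surrogate dimension.** Duchi et al. (2010) and Calauzènes et al. (2012) show that convex score-based surrogates are inconsistent for the pairwise 0-1 loss. Ramaswamy & Agarwal (2016) define convex calibration dimension and prove the lower bound $\binom n2-2$ for that loss. This is the closest earlier result to Theorem 3.1. It concerns exact minimization of the Kemeny objective, and does not give a bound for PO, which accepts every ranking at every measure of full support. The subspace method behind Lemma 2.1 is due to them, Agarwal & Agarwal (2015), and Finocchiaro et al. (2021).

**Social choice and preference-based alignment.** Noothigattu et al. (2020) study axioms for maximum likelihood estimators. Ge et al. (2024) prove that loss-based linear rewards violate PO, and Hollender & Kraiczy (2026) extend this to polynomial rewards and to ReLU networks of fixed width. These results, and that of Anonymous (2027), apply a margin loss to a scalar reward. Our lower bounds allow any convex loss and any decoder. Existing repairs first compute the unanimity or majority relation and then build it into the rule (Ge et al., 2024; Xiao et al., 2025; Nasipuri et al., 2026; Anonymous, 2027). Theorem 3.1 shows that a fixed convex objective with fewer than $m$ parameters cannot replace this step.

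**Tools.** Ranking by net scores appears in Duchi et al. (2010). The trace bounds on rank are classical (Fan & Hoffman, 1954; Alon, 2009). Lemma 5.1 is a standard random construction of a sampler (see Zuckerman, 1997). The clustering step of Lemma 5.2 uses ball growing (Awerbuch, 1985). The duality between hinge loss and circulations was used by Gupte et al. (2011) to measure hierarchy in networks.

## 7 CONCLUSION

For a fixed convex objective, respecting unanimity on arbitrary data requires one parameter per compared pair. Approximate monotonicity removes this cost up to a sharp threshold, while closeness to a population of rankings reduces it in proportion to the error. We have not determined whether the factor $\log^2(2/\varepsilon)$ is necessary, or the leading constant in Theorem 4.1. The two-stage surrogate is an existence result, and we do not bound its condition number or its calibration gap.

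## REFERENCES

A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Pareto calibration for pairwise learning. Submitted to *ICLR*, 2027.

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

J. Duchi, L. Mackey, and M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

K. Fan and A. Hoffman. Lower bounds for the rank and location of the eigenvalues of a matrix. *NBS Applied Mathematics Series*, 39, 1954.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

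L. Ge, D. Halpern, E. Micha, A. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.

M. Gupte, P. Shankar, J. Li, S. Muthukrishnan, and L. Iftode. Finding hierarchy in directed online social networks. *WWW*, 2011.

A. Hollender and S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. *ICLR*, 2026. arXiv:2611.13369.

S. Nasipuri, S. Ray Chowdhury, and S. Roy. Axiom satisfiability of linear rewards in alignment. arXiv:2610.06892, 2026.

R. Noothigattu, D. Peters, and A. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17(14), 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

J. Xiao, Z. Shi, K. Liu, Q. Long, and W. Su. Theoretical tensions in RLHF: reconciling empirical success with inconsistencies in social choice theory. arXiv:2506.12350, 2025.

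D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 11(4), 1997.

## A PROOFS FOR THE EXACT DIMENSION

*Proof of Lemma 2.1.* We use the following fact (Rockafellar, 1970, Theorem 16.4). If $f_1,\dots,f_r$ are proper convex functions whose domains have a common relative interior point, then
$$\Big(\sum_i f_i\Big)^*(y)=\min\Big\{\sum_i f_i^*(y_i):\sum_i y_i=y\Big\},$$
and the minimum is attained.

Apply this at $y=0$ to $f_e=\rho^0_e\ell_e$ for $e\in\operatorname{supp}\rho^0$, extended by $+\infty$ outside $\Theta$. We obtain vectors $y_e$ with $\sum_ey_e=0$ and $\sum_ef_e^*(y_e)=-\inf L_{\rho^0}$. The affine functions $\alpha_e(\theta):=(\langle y_e,\theta\rangle-f_e^*(y_e))/\rho_e^0$ then satisfy
$$\alpha_e\le\ell_e\ \text{ on }\Theta,\qquad \sum_e\rho^0_e\alpha_e\equiv\inf L_{\rho^0}.$$
Let $F$ be the set of $\rho$ for which $\sum_e\rho_e\alpha_e$ has zero gradient. It contains $\rho^0$ and has codimension at most $k$.

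Take a minimizing sequence $\theta_j$ for $L_{\rho^0}$. Each nonnegative difference $\ell_e(\theta_j)-\alpha_e(\theta_j)$ tends to zero. For nonnegative $\rho\in F$, the constant $\sum_e\rho_e\alpha_e$ is a lower bound on $L_\rho$, and $L_\rho(\theta_j)$ converges to it. So $\theta_j$ is also a minimizing sequence for $L_\rho$.

After passing to a subsequence, there is one strict total order $\sigma$ such that $h_{\theta_j}(a)>h_{\theta_j}(b)$ implies $a\succ_\sigma b$ for all $j$. Calibration at $\rho$ makes $h_{\theta_j}$ PO for large $j$, which proves the claim. □

*Proof of Lemma 3.1.* The polyhedral cone $P:=F\cap\mathbb R_{\ge0}^{2m}$ contains a strictly positive vector, so $\dim P=\dim F\ge m+1$. It contains no line, so it has at least $m+1$ facets.

For a facet $\Phi$, let $Z(\Phi)\ne\emptyset$ be the set of arcs whose coordinates vanish on $\Phi$. If $e\in Z(\Phi)$, then $\{\rho\in P:\rho_e=0\}$ is a proper face containing $\Phi$, and hence equals $\Phi$. The sets $Z(\Phi)$ are therefore pairwise disjoint.

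Call $(a,b)$ forward if $a\succ_\sigma b$, and backward otherwise. There are only $m$ backward arcs, so some $Z(\Phi)$ consists entirely of forward arcs. A point $\rho$ in the relative interior of this facet vanishes exactly on $Z(\Phi)$. Every backward arc has positive mass, so every edge of $G$ is compared. The unanimous arcs are the reversals of the arcs in $Z(\Phi)$. They form a nonempty set of backward arcs, which is acyclic. □

*Proof of Theorem 3.1.* For the lower bound, apply Lemma 2.1 to the all-ones measure on the arcs of $G$. If $k<m$, Lemma 3.1 gives a measure in $\mathcal R(G)$ at which calibration fails.

For the upper bound, take one parameter $\theta_{ab}=1-\theta_{ba}\in[0,1]$ for each edge, with loss $\ell_{ab}(\theta)=(1-\theta_{ab})^2$. Every minimizing sequence converges to $\theta_{ab}=\rho_{ab}/(\rho_{ab}+\rho_{ba})$. To decode, find the least $t\in[0,1]$ for which $\{e:\theta_e>t\}$ is acyclic, and output a score that strictly decreases along these arcs. Near the minimizer, the unanimous arcs have larger parameters than all other arcs. They are acyclic, so the decoder selects all of them. □

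## B PROOFS FOR APPROXIMATE MONOTONICITY

**Lemma B.1.** *The class of profiles has Pareto dimension at least $n-1$.*

*Proof.* If $s\in\mathbb R^{\mathcal X}$ satisfies $\max s-\min s\le1$, then $p^s_{ab}:=(1+s_a-s_b)/2$ is a profile. To see this, shift $s$ into $[0,1]^{\mathcal X}$, place each $a$ independently in an upper tier with probability $s_a$, and order each of the two tiers uniformly at random.

Apply Lemma 2.1 at $\rho^0\equiv\frac12$. The arrays $(s_a-s_b)_{a\ne b}$ form a space of dimension $n-1$. If $k<n-1$, then $F$ contains a nonzero such array, which we scale so that $\max s-\min s=1$. Both $p^s$ and $p^{-s}$ lie in $F$. If $a$ maximizes $s$ and $b$ minimizes it, then $(a,b)$ is unanimous in $p^s$ and $(b,a)$ is unanimous in $p^{-s}$. No order $\sigma$ agrees with both. □

*Proof of Theorem 4.1.* A profile has $\mathcal E=0$ at its unanimous arcs, so Lemma B.1 gives $\operatorname{pdim}(\mathcal M_\lambda)\ge n-1$. For $\lambda\le2$, use $\ell_{ab}(\theta)=\|\theta-\mathbf 1_a+\mathbf 1_b\|^2$ on $\{\sum_a\theta_a=0\}$, with $h_\theta=\theta$. Minimizing sequences converge to a positive multiple of the net score $\beta_a:=\sum_x\Delta_{ax}$. At a unanimous arc,
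$$\beta_a-\beta_b\ \ge\ 2\rho_{ab}-\mathcal E_\rho(a,b)\ >\ 0 .$$
This proves the first claim.

Now let $\lambda>2$. The upper bound follows from Theorem 3.1. For the lower bound, choose $q>1$ with $q+q^{-1}<\lambda$, and let $t\ge2$ be the least integer with $(\lambda-2)q^t\ge n$. Then $t=O_\lambda(\log n)$. By enlarging $C_\lambda$ we may assume $\lfloor n/4\rfloor>t$.

*Step 1: a ring of layers.* Split $\mathcal X$ into two segments. Segment $i\in\{1,2\}$ consists of the ordered layers
$$\{u^i_t\},\dots,\{u^i_1\},\ A_i,\ B_i,\ \{v^i_1\},\dots,\{v^i_t\},$$
where $|A_i|,|B_i|\ge\lfloor n/4\rfloor-t$. The *bridges* $(v^1_t,u^2_t)$ and $(v^2_t,u^1_t)$ close the layers into a ring. A *link* is an arc from one layer to the next in this ring.

Let $\mu_{xy}=1$ if $x$ is in an earlier layer than $y$ within the same segment, and $\mu_{xy}=0$ otherwise. Let $\nu$ put mass $q^j-1$ on $(v^i_j,v^i_{j+1})$ and on $(u^i_{j+1},u^i_j)$ for $1\le j<t$, and mass $q^t$ on each bridge. Set $\rho^*:=\mu+\nu$.

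We claim that $\mathcal E_{\rho^*}(e)<\lambda\rho^*_e$ at every link. We have $\mathcal E_{\rho^*}\le\mathcal E_\mu+\mathcal E_\nu$, and $\mathcal E_\mu$ vanishes at every link other than the bridges. For any measure, $\mathcal E(a,b)$ is at most the mass entering $a$ plus the mass leaving $b$. There are three cases.

- A link in $A_i\times B_i$ has mass $1$ and $\mathcal E_{\rho^*}=0$.
- Any other link within a segment has mass $q^j$ for some $0\le j<t$, and $\mathcal E_{\rho^*}\le q^{j-1}+q^{j+1}<\lambda q^j$.
- A bridge has mass $q^t$, and $\mathcal E_{\rho^*}\le n+2q^{t-1}<\lambda q^t$.

*Step 2: the hard measures.* Call a link *fixed* if it lies in neither $A_1\times B_1$ nor $A_2\times B_2$. Obtain $\rho^0$ from $\rho^*$ by adding $\tau>0$ to every arc except the reversals of fixed links. Let $Q_i$ be the set of measures obtained from $\rho^0$ by replacing its coordinates on $B_i\times A_i$, which equal $\tau$, by arbitrary values in $[0,2\tau]$.

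Every $\rho\in Q_i$ compares all pairs. Its unanimous arcs are the fixed links and a subset of $A_i\times B_i$. They are acyclic, because a cycle of links would have to use an arc of $A_{3-i}\times B_{3-i}$. The strict inequalities of Step 1 persist for small $\tau$, so $Q_1\cup Q_2\subseteq\mathcal M_\lambda$.

*Step 3: counting dimensions.* Take a surrogate calibrated on $\mathcal M_\lambda$ and apply Lemma 2.1 at $\rho^0$. The order $\sigma$ agrees with the fixed links, so it puts all of $B_1$ above all of $A_2$, and all of $B_2$ above all of $A_1$. If it agreed with an arc $(a_i,b_i)\in A_i\times B_i$ for both values of $i$, then
$$a_1\succ_\sigma b_1\succ_\sigma a_2\succ_\sigma b_2\succ_\sigma a_1 .$$
Hence $\sigma$ reverses all of $A_i\times B_i$ for some $i$.

If $k<|A_i||B_i|$, then $F$ contains a nonzero vector $z$ supported on $B_i\times A_i$. Scale it so that $\|z\|_\infty=\tau$ and some coordinate equals $-\tau$. Then $\rho^0+z\in F\cap Q_i$ has a unanimous arc that $\sigma$ reverses, a contradiction. Thus $k\ge(\lfloor n/4\rfloor-t)^2$. □

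## C PROOFS FOR COMPARISONS GENERATED BY VOTERS

### C.1 Lower Bounds

Both proofs apply Lemma 2.1 to the measure $\rho^0\equiv\frac12$ on the arcs of a graph with $m$ edges. Fix an orientation of each edge, and identify antisymmetric arrays with $\mathbb R^m$. The antisymmetric arrays in $F$ form a subspace $F_0\subseteq\mathbb R^m$ with $\dim F_0^\perp\le k$. For $z\in F_0$, both $(1+z)/2$ and $(1-z)/2$ belong to $F$.

*Proof of the lower bound in Theorem 5.1.* The bound $n-1$ is Lemma B.1. Let $m=\binom n2$, and for $e=(a,b)$ define
$$Z_e:=\{z\in\mathbb R^m:z_e=1,\ |z_{e'}|\le\varepsilon\text{ for }e'\ne e\}.$$
A uniformly random ranking in which $a$ is immediately above $b$ gives share $\frac12$ to every pair other than $\{a,b\}$. So for $z\in Z_e$, the measure $(1+z)/2$ lies in $\mathcal V_\varepsilon$ and makes $(a,b)$ unanimous. Likewise $(1-z)/2$ lies in $\mathcal V_\varepsilon$ and makes $(b,a)$ unanimous. Lemma 2.1 therefore gives $F_0\cap Z_e=\emptyset$.

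Since $Z_e$ is compact and convex, some $y^e\in F_0^\perp$ is positive on it. This means $y^e_e>\varepsilon\sum_{e'\ne e}|y^e_{e'}|$. Normalize so that $y^e_e=1$, and let $Y$ be the matrix with rows $y^e$. It has trace $m$ and rank at most $k$. Its absolute row sums, and hence the moduli of its eigenvalues, are at most $1+1/\varepsilon$. Thus $m\le k(1+1/\varepsilon)$. □

*Proof of Proposition 5.1.* For a ranking $\pi$, let $\xi^\pi\in\{\pm1\}^m$ record its orientation of the edges. For $e=(a,b)$, let $Z_e$ be the convex hull of the vectors $\xi^\pi$ with $a$ above $b$. Reversing all rankings negates these vectors, so again $F_0\cap Z_e=\emptyset$. Choose $y\in F_0^\perp$ positive on $Z_e$.

Rank the alternatives by independent uniform values $U_c\in[0,1]$, except that $U_a=U_b$ and $a$ is placed immediately above $b$. Then $\langle y,\xi^\pi\rangle=y_e+W$, where
$$W=\sum_{(c,d)\ne e}y_{cd}\operatorname{sign}(U_c-U_d).$$
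The variable $W$ is symmetric and $y_e+W>0$ almost surely. Hence $y_e>|W|$ almost surely.

Since $G$ is triangle-free, distinct edges remain distinct after $a$ and $b$ are identified. The residuals $\operatorname{sign}(U_c-U_d)-2(U_c-U_d)$ have variance $\frac13$, and have conditional mean zero given any single $U_x$. They are therefore uncorrelated with one another and with every $U_x$. It follows that
$$y_e^2>\mathbb E W^2\ge\tfrac13\sum_{e'\ne e}y_{e'}^2 .$$
Normalize so that $y_e=1$, and collect these vectors as the rows of a matrix $Y$. Then $m^2=(\operatorname{tr}Y)^2\le\operatorname{rank}(Y)\,\|Y\|_F^2\le4km$. □

### C.2 The Two-Stage Surrogate

*Proof of Lemma 5.1.* In each of $J$ rounds, place every alternative independently and uniformly in one of $K$ bins. Fix a family of at most $JK/3000$ bins. For a given alternative, the number of its bins in the family is a sum of independent indicators with total mean at most $J/3000$. By the Chernoff bound, it reaches $J/4$ with probability at most $(4e/3000)^{J/4}\le4^{-J}$. The probability that some family has $K$ such alternatives is at most
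$$2^{JK}\binom nK4^{-JK}\le\big(eg\,2^{-J}\big)^K<1 .$$
Fix an outcome in which no family does. Split each bin into as few blocks of size at most $g$ as possible. Each round yields at most $n/g+K\le2K$ blocks. Any family of blocks lies inside a family of no more bins, so the property is preserved. □

*Proof of Lemma 5.2.* Take $c_0$ small enough that $\delta\le\frac12$. By (1), $D(S)$ does not contain both $(a,b)$ and $(b,a)$, so $f_{ab}+f_{ba}\le1$. Define the pseudometric
$$d(a,b):=\frac1{JK}\sum_B|S_{aB}-S_{bB}| .$$

*Step 1: most flow is on short arcs.* For each block $B$, conservation of flow gives $\sum_{a,b}f_{ab}(S_{aB}-S_{bB})=0$. Every difference with $f_{ab}>0$ is at least $-\delta$. Hence $\sum_{a,b}f_{ab}|S_{aB}-S_{bB}|\le2\delta|f|$. Summing over at most $2JK$ blocks gives $\sum_{a,b}f_{ab}\,d(a,b)\le4\delta|f|$. Call an arc of $D(S)$ *short* if $d(a,b)\le64\delta$. The remaining arcs carry flow at most $|f|/16$.

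*Step 2: clustering.* Consider the undirected graph of short arcs on the vertices not yet clustered, and pick a center $o$. Let $\Gamma_i$ be the ball of radius $i$ about $o$ in this graph. Let $W_i$ be the flow on short arcs inside $\Gamma_i$. Let $\partial_i$ be the flow on short arcs, in either direction, between $\Gamma_i$ and the other unclustered vertices. Remove as a cluster the first ball satisfying
$$\partial_i\le W_i/16+K|\Gamma_i|, \tag{2}$$
and repeat until all vertices are clustered.

If (2) fails at $i=0$, then $|\Gamma_1|>K$. If it also fails at $i=1$, then $W_2\ge\partial_1>K^2$. Each further failure multiplies $W_i$ by at least $17/16$, because $W_{i+1}\ge W_i+\partial_i$. Since $W_i\le n^2\le g^2K^2$, every cluster has radius at most $2+2\log_{17/16}g$. For a small enough absolute constant $c_0$, every alternative $a$ and its center $o(a)$ therefore satisfy
$$d(a,o(a))\le1/6000. \tag{3}$$
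By Step 1 and (2), the total flow between different clusters is
$$f_{\rm cut}\le|f|/8+nK. \tag{4}$$

*Step 3: double counting.* Call a block $B$ *bad for $a$* if $|S_{aB}-S_{o(a)B}|\ge\frac12$. By (3), at most $JK/3000$ blocks are bad for $a$. Let $r(a,b)$ be the fraction of the $J$ blocks containing $b$ that are bad for $a$. Summing over ordered pairs in a common cluster, set
$$Q:=\sum_{a,b}(f_{ab}+f_{ba})\,r(a,b).$$
By Lemma 5.1, for each $a$ fewer than $K$ alternatives $b$ have $r(a,b)\ge\frac14$. Thus
$$Q\le|f|/2+nK .$$

For a lower bound, fix $b$ and a block $B\ni b$, and write $o=o(b)$. If $S_{bB}\ge S_{oB}$, then (1) gives $S_{aB}\ge S_{oB}+\frac12$ for every arc $(a,b)\in D(S)$. So $B$ is bad for every in-neighbor of $b$ in its cluster. If $S_{bB}<S_{oB}$, then (1) gives $S_{aB}<S_{oB}-\frac12$ for every arc $(b,a)\in D(S)$. So $B$ is bad for every out-neighbor of $b$ in its cluster.

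Averaging over the blocks containing $b$, the contribution of $b$ to $Q$ is at least the smaller of its inflow and outflow within its cluster. The total inflow and outflow at $b$ are equal. Summing over $b$ and using (4),
$$Q\ge|f|-2f_{\rm cut}\ge\tfrac34|f|-2nK .$$
The two bounds on $Q$ give $|f|\le12nK$. □

*Proof of Lemma 5.3.* For any set $D$ of arcs, writing $(x)_+=\max_{0\le f\le1}fx$ and applying linear programming duality gives
$$\min_{s\in\mathbb R^{\mathcal X}}\sum_{(a,b)\in D}(1-s_a+s_b)_+=\max\{|f|:f\le1\text{ is a circulation on }D\}.$$
For each $D$ that occurs as some $D(S)$, choose a minimizer $s^D$. By Lemma 5.2, its hinge loss on $D$ is at most $12nK$.

The sets $O_D:=\{S:D(S)\subseteq D\}$ form a finite open cover of the space of arrays. Let $(\chi_D)$ be a smooth partition of unity subordinate to it, and put $s(S):=\sum_D\chi_D(S)s^D$. By convexity, the hinge loss of $s(S)$ on $D(S)$ is at most $12nK$. So at most $N=24nK$ arcs of $D(S)$ have $s_a(S)-s_b(S)<\frac12$.

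Let $\psi$ be a smooth function that is positive on $(0,\infty)$ and zero elsewhere. Then
$$w_{ab}(S):=\psi\big(\tfrac12-s_a(S)+s_b(S)\big)\prod_B\psi\big(S_{aB}-S_{bB}-|B\cap\{a,b\}|+\delta\big)$$
satisfies (i) and (ii). □

*Proof of Lemma 5.4.* Let $\rho\in\mathcal W$ approximate the profile $p$, and put $x_{ac}:=p_{ac}-p_{ca}$ and $x_{aa}:=0$. Then $|\Delta_{ac}-x_{ac}|\le3\varepsilon$. If $(a,b)$ is unanimous, then $x_{ac}-x_{bc}\ge\mathbf 1\{c\in\{a,b\}\}$ for every $c$. Summing over a block gives
$$S(\rho)_{aB}-S(\rho)_{bB}\ge|B\cap\{a,b\}|-6\varepsilon g .$$
Since $\delta=12\varepsilon g$, every unanimous arc satisfies (1) strictly.

Now consider all $\rho\in\mathcal W$ with $T(\rho)=t$. They share the array $S$. Any $N$ or fewer of the Vandermonde vectors defining $R$ are linearly independent. By Lemma 5.3(i), these measures therefore agree on $\rho_{ba}$ whenever $w_{ab}(S)>0$.

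Suppose the union of their unanimous arcs has a cycle, and take a shortest one. Some arc $(a,b)$ on it has $s_a(S)\le s_b(S)$. Lemma 5.3(ii) gives $w_{ab}(S)>0$. Hence $\rho_{ba}=0$, and $(a,b)$ is unanimous, in *every* one of these measures. The next arc $(b,c)$ on the cycle is unanimous in one of them, say $\rho'$. Since $E_U(\rho')$ is a strict partial order, $c\ne a$ and $(a,c)\in E_U(\rho')$. This gives a shorter cycle, a contradiction. □

*Proof of Lemma 5.5.* The set $\mathcal W$ is compact and $T$ is continuous. Let $\Theta$ be a product of two closed balls containing $T(\mathcal W)$, with coordinates $\theta=(u,v)$ for the two stages. Its dimension is at most $2nJK+N$.

*The decoder.* For $e=(a,b)$, the set $T_e:=T(\{\rho\in\mathcal W:\rho_{ba}=0\})$ is nonempty and compact. By Lemma 5.4, for every directed cycle the continuous function $\max_{e\text{ in the cycle}}\operatorname{dist}(\theta,T_e)$ is positive on $\Theta$. There are finitely many cycles, so there is $r>0$ such that $\{e:\operatorname{dist}(\theta,T_e)<r\}$ is acyclic for every $\theta\in\Theta$. Let $h_\theta$ be a score that strictly decreases along these arcs. Then $h_\theta$ is PO for $\rho\in\mathcal W$ whenever $\|\theta-T(\rho)\|<r$.

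*The loss.* Let $m=\binom n2$. By linearity in $\rho$, we can write
$$S(\rho)=\sum_e\frac{\rho_e}{m}\,a_e,\qquad R(u,\rho)=\sum_e\frac{\rho_e}{m}\,b_e(u),$$
with fixed vectors $a_e$ and smooth maps $b_e$. For $M>0$, define
$$\ell_e(u,v):=M\|u-a_e\|^2+\|v-b_e(u)\|^2 .$$
Its second derivative in the direction $(\dot u,\dot v)$ is
$$2M\|\dot u\|^2+2\|\dot v-b_e'(u)\dot u\|^2-2\big\langle v-b_e(u),\,b_e''(u)[\dot u,\dot u]\big\rangle .$$
On $\Theta$, the last term is bounded in absolute value by a constant times $\|\dot u\|^2$. So every $\ell_e$ is convex when $M$ is large.

*Calibration.* For $\rho\in\mathcal W$, the weights $\rho_e/m$ sum to one. Up to a constant independent of $(u,v)$,
$$L_\rho(u,v)/m=M\|u-S(\rho)\|^2+\|v-R(u,\rho)\|^2+V_\rho(u),$$
where $V_\rho(u):=\sum_e\frac{\rho_e}m\|b_e(u)-R(u,\rho)\|^2$. On the first ball, $V_\rho$ and $R(\cdot,\rho)$ are $\Lambda$-Lipschitz for some $\Lambda$ independent of $\rho$ and $M$. Comparing a minimizer $(u,v)$ with the point $T(\rho)$ gives
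$$M\|u-S(\rho)\|^2+\|v-R(u,\rho)\|^2\le\Lambda\|u-S(\rho)\| .$$
Thus $\|u-S(\rho)\|\le\Lambda/M$ and $\|v-R(u,\rho)\|\le\Lambda/\sqrt M$. For large $M$, every minimizer is within $r/2$ of $T(\rho)$, uniformly over $\rho\in\mathcal W$. By compactness, every minimizing sequence is eventually at distance less than $r$ from $T(\rho)$, and so decodes to PO scores. □

*Proof of the upper bounds in Theorem 5.1.* First let $\varepsilon<1/(n-1)$, and let $(a,b)$ be unanimous in $\rho\in\mathcal V_\varepsilon$ with profile $p$. For $x\ne a,b$ we have $p_{bx}\le p_{ax}$ and $p_{xa}\le p_{xb}$. So the contribution of $x$ to $\mathcal E_\rho(a,b)$ is at most $2\varepsilon(p_{bx}+p_{xa})\le2\varepsilon$. Therefore
$$\mathcal E_\rho(a,b)\le2\varepsilon(n-2)<2(1-\varepsilon)\le2\rho_{ab}.$$
Hence $\mathcal V_\varepsilon\subseteq\mathcal M_2$, and Theorem 4.1 and Lemma B.1 give dimension exactly $n-1$.

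Now let $\varepsilon\ge1/(n-1)$, and set
$$c:=\min\{c_0/12,\,1/10\},\qquad g:=\Big\lfloor\frac{c}{\varepsilon\log(2/\varepsilon)}\Big\rfloor .$$
If $g<2$, then $\varepsilon\log^2(2/\varepsilon)$ is bounded below by an absolute constant, and Theorem 3.1 gives the claim.

Otherwise $2\le g\le1/\varepsilon\le n$ and $\varepsilon<1/3$, and $\delta=12\varepsilon g$ satisfies $\delta\log g\le c_0$. Rescaling a measure in $\mathcal V_\varepsilon$ to total mass $\binom n2$ puts it in $\mathcal W$, because
$$1-3\varepsilon\le\frac{1-\varepsilon}{1+\varepsilon},\qquad \frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon .$$
Rescaling does not affect calibration. Lemma 5.5 now gives
$$\operatorname{pdim}(\mathcal V_\varepsilon)\le2nJK+24nK=O\Big(\frac{n^2\log g}{g}\Big)=O\Big(\varepsilon n^2\log^2\frac2\varepsilon\Big). \qquad\square$$
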